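# Covering the clusters of relatively irreducible infeasible subsystems with one scaled Phase I

Claude

*Autonomous unpublished manuscript*

**Abstract** Omer and Poss proved that an optimal dual solution of the Phase I linear program of an infeasible system has, in its support, one irreducible infeasible subsystem (IIS) from each cluster. They also showed that this fails for the subsystems that are irreducible relative to a feasible set of hard constraints (RIISs). We prove that the failure can always be removed by scaling the rows. For a nonempty open set of scalings, which depends on the system, the support of every optimal dual solution contains from each cluster of RIISs at least as many members as there are inequalities in a largest minimal cover of that cluster. For IISs, almost every scaling raises the guarantee from one to the size of a minimum cover. Neither bound can be increased in general. The minimum cover bound also holds, under suitable scalings, for the RIISs of continuous convex inequalities on a compact convex set. Finally, a finite exchange algorithm reaches this bound for linear RIISs without scaling, by choosing which inequalities receive an artificial variable. The search problem that it solves is PLS-complete.

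**Keywords** Systems of linear inequalities · Irreducible infeasible set · Phase I · Row scaling · Local search

## 1 Introduction

An infeasible model often contains several unrelated errors. A single irreducible infeasible subsystem (IIS) exposes only one of them, so the modeler would like to see an IIS from every cluster, where IISs that share an inequality are placed in the same cluster. Moreover, some inequalities are usually beyond suspicion. The useful explanations are then the minimal sets of remaining inequalities that conflict with these hard constraints. Omer and Poss (2021) call them relatively irreducible infeasible subsystems (RIISs).

The Phase I of the simplex algorithm is a natural source of such explanations. Chinneck and Dravnieks (1991) conjectured that the inequalities with a nonzero optimal multiplier include an IIS from every cluster. Omer and Poss (2021) proved this conjecture and gave a counterexample to its analogue for RIISs. They therefore reach all the clusters of RIISs by solving Phase I repeatedly, deleting inequalities between two solves. To our knowledge, their theorem is the strongest guarantee available on the clusters seen by one Phase I solution.

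Multiplying an inequality by a positive number changes neither the IISs nor the RIISs, but it does change the Phase I solution. Brandenberg and Stursberg (2019) point out a similar dependence on scaling in the selection of Benders cuts. This raises the question of whether the counterexample reflects the structure of RIISs or only the units in which the rows are written.

This article makes three contributions. The first and main one answers this question. Every infeasible linear system with feasible hard constraints has an open set of scalings for which the theorem of Omer and Poss holds for RIISs (Theorem 3). The guarantee is also larger than one member per cluster: it is the size of a largest minimal cover of the cluster. For IISs, we show that almost every scaling gives at least the size of a minimum cover (Theorem 2). Both bounds are attained.

Second, we give a finite algorithm that keeps unit weights and selects the inequalities that receive an artificial variable. Its last dual solution contains, from each cluster of RIISs, at least as many members as the size of a minimum cover (Theorem 4). The same argument gives suitable scalings for convex inequalities on a compact convex set (Theorem 5). Third, we show that the problem solved by this algorithm is PLS-complete (Theorem 6).

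These results describe what a single dual solution can contain. They do not speed up the computation of one RIIS per cluster, which repeated solves already achieve in polynomial time, and we do not know how to compute the scalings of Theorem 3 in polynomial time.

Section 2 collects the definitions and the known results. Section 3 studies the scaled Phase I, Section 4 presents the exchange algorithm and the convex case, and Section 5 deals with complexity. Section 6 concludes.

### 1.1 Notations

Except in Section 4.2, we consider an infeasible system with unknown $x\in\mathbb R^n$,
$$\mathcal S:\quad Ax\le a,\quad Bx\le b .$$
Its hard part $\mathcal A: Ax\le a$ is feasible, and may have no rows. Its other part $\mathcal B: Bx\le b$ has $m$ rows, indexed by $[m]=\{1,\dots,m\}$. We also use the following conventions.

- We write $X=\{x: Ax\le a\}$ and $g(x)=Bx-b$.
- The support of a vector $z$ is $\sigma(z)$, its restriction to a set $J$ is $z_J$, and $\mathbf 1$ is a vector of ones. Inequalities between vectors, strict or not, are componentwise.
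- Subsystems are identified with their index sets. A set $J\subseteq[m]$ is *feasible* if some $x\in X$ satisfies $g_J(x)\le0$, and *infeasible* otherwise.

## 2 Clusters, covers and certificates

**Definition 1** An IIS is an inclusion-minimal infeasible subsystem of $\mathcal S$. An RIIS is an inclusion-minimal infeasible set $J\subseteq[m]$. The *clusters* of IISs are the connected components of the graph whose nodes are the IISs, two nodes being adjacent if they share an inequality. The clusters of RIISs are defined in the same way.

**Definition 2** A set $T\subseteq[m]$ *covers* a family $C$ of IISs or RIISs if it meets every member of $C$. We denote by $\tau(C)$ and $\tau^+(C)$ the smallest and the largest size of an inclusion-minimal cover of $C$. When no family is mentioned, a *cover* is a cover of all the RIISs.

Since $\mathcal A$ is feasible, every cluster satisfies $1\le\tau(C)\le\tau^+(C)$. Covers describe the ways of repairing the system by deleting inequalities; see Parker and Ryan (1996) and Chinneck (2008). The following facts are immediate from the definitions.

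**Property 1**

1. A set $T$ is a minimal cover if and only if $[m]\setminus T$ is a maximal feasible set.
2. If $T$ is a minimal cover, each $j\in T$ has a *private* RIIS, that is, an RIIS $J$ with $J\cap T=\{j\}$.
3. The minimal covers are the disjoint unions $\bigcup_C T_C$, where $C$ ranges over the clusters of RIISs and $T_C$ is a minimal cover of $C$. An RIIS that meets $T_C$ belongs to $C$.

Certificates of infeasibility lie in the pointed cone
$$Q=\{(y,z)\ge0: A^Ty+B^Tz=0\}.$$
For $(y,z)\in Q$, let $\delta(y,z)=-a^Ty-b^Tz$. For every $x\in\mathbb R^n$,
$$\delta(y,z)=y^T(Ax-a)+z^T(Bx-b).\tag{1}$$
We fix one generator $(y^r,z^r)$, $r\in R$, of each of the finitely many extreme rays of $Q$. We set $\delta_r=\delta(y^r,z^r)$ and $R^+=\{r\in R:\delta_r>0\}$.

**Property 2**

1. For $s\in\mathbb R^m$, some $x\in X$ satisfies $g(x)\le s$ if and only if $(z^r)^Ts\ge\delta_r$ for all $r\in R$.
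2. The supports of the vectors $(y^r,z^r)$, $r\in R^+$, are pairwise distinct IISs.
3. For $r\in R^+$, the set $\sigma(z^r)$ is infeasible. Every RIIS equals $\sigma(z^r)$ for some $r\in R^+$.

*Proof* Item 1 is Farkas' lemma. Item 2 is the theorem of Gleeson and Ryan (1990), stated for rays. The first part of item 3 follows from (1). For the second part, Farkas' lemma gives, for an RIIS $J$, a vector of $Q$ with $\delta>0$ and $\sigma(z)\subseteq J$. Its decomposition into rays involves some $r\in R^+$. Then $\sigma(z^r)$ is an infeasible subset of $J$, so it equals $J$. □

It will be convenient to eliminate $y$. For $z\ge0$, let
$$\beta(z)=\inf_{x\in X}z^Tg(x).\tag{2}$$
By linear programming duality, $\beta(z)$ is the maximum of $\delta(y,z)$ over the $y$ such that $(y,z)\in Q$, with value $-\infty$ if there is no such $y$. Together with Property 2, this gives:

- (P1) $\beta(z+\lambda z')\ge\beta(z)+\lambda\beta(z')$ for all $z,z'\ge0$ and $\lambda>0$.
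- (P2) For every RIIS $J$, there is $z\ge0$ with $\sigma(z)\subseteq J$ and $\beta(z)>0$.

For weights $w>0$, the Phase I program and its dual are
$$\mathrm{LP}_w:\ \min\{w^Ts: Ax\le a,\ Bx-s\le b,\ s\ge0\},$$
$$\mathrm{LD}_w:\ \max\{\delta(y,z):(y,z)\in Q,\ z\le w\}.$$
Both have optimal solutions, and the optimal vectors $z$ are the maximizers of $\beta$ over $0\le z\le w$. Multiplying row $j$ of $\mathcal B$ by $w_j$ for each $j$ turns $\mathrm{LP}_w$ into the usual program with unit weights and preserves all supports. Weights and row scalings are thus interchangeable. The result that we strengthen is the following.

**Theorem 1 (Omer and Poss (2021), Theorem 2)** *The support of an extreme optimal solution of $\mathrm{LD}_{\mathbf 1}$ contains at least one IIS from each cluster of IISs.*

The next example extends their counterexample for RIISs to any number of clusters.

*Example 1* Let $\mathcal A$ be $x\ge0$ in $\mathbb R^k$, and let $\mathcal B$ consist of
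$$2(x_1+\dots+x_k)\le-1,\qquad x_j\ge2,\quad x_j\le1\quad(j=1,\dots,k).$$
The first inequality is an RIIS, and the other RIISs are the $k$ pairs $\{x_j\ge2,\ x_j\le1\}$. There are thus $k+1$ clusters.

Let $w_0$ be the weight of the first inequality and $w_j$ that of $x_j\ge2$. If $2w_0>w_j$ for all $j$, the weighted violation is strictly increasing in each $x_j\ge 0$, so $x^*=0$. The inequalities $x_j\le1$ are then slack and have zero multipliers. Hence $k$ clusters are missed for an open set of weights that contains $\mathbf 1$. By increasing the coefficient 2 of the first inequality, one defeats any weights fixed in advance. □

## 3 Sensitivity analysis of the scaled Phase I

### 3.1 Clusters of IISs

The first assertion below is Theorem 1, up to scaling and for all optimal solutions. The second one shows that a support with fewer than $\tau(C)$ members of a cluster $C$ occurs only for exceptional weights.

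**Theorem 2** *For every $w>0$, the support of every optimal solution of $\mathrm{LD}_w$ contains an IIS from each cluster of IISs. If $w$ lies outside a finite union of hyperplanes that depends only on $A$ and $B$, this support contains at least $\tau(C)$ IISs from each cluster $C$.*

*Proof* For $V\subseteq[m]$ and $K\subseteq R$ with $|K|<|V|$, the vectors $w$ such that $w_V\in\operatorname{span}\{z^r_V:r\in K\}$ form a proper subspace of $\mathbb R^m$. Choose a hyperplane containing each of these finitely many subspaces, and let $H$ be the union of the chosen hyperplanes.

Let $(x^*,s^*)$ and $(y^*,z^*)$ be optimal for $\mathrm{LP}_w$ and $\mathrm{LD}_w$, and write
$$(y^*,z^*)=\sum_{r\in K}\lambda_r(y^r,z^r),\qquad\lambda_r>0 .$$
The support of each term is contained in that of $(y^*,z^*)$. By complementary slackness, $A_ix^*=a_i$ on $\sigma(y^*)$ and $g_j(x^*)=s^*_j$ on $\sigma(z^*)$. So (1) yields $\delta_r=(z^r)^Ts^*$ for all $r\in K$.

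Fix a cluster $C$, and let $V$ be the set of indices of $\sigma(s^*)$ that appear in a member of $C$. The point $x^*\in X$ violates an inequality of $\mathcal B$ in every IIS, so $V$ covers $C$ and $|V|\ge\tau(C)$.

Let $K_C=\{r\in K:z^r_V\ne0\}$. Each $r\in K_C$ has $\delta_r>0$, so the support of $(y^r,z^r)$ is an IIS. This IIS meets $V$ and therefore belongs to $C$. By Property 2, we obtain $|K_C|$ distinct members of $C$ in the support of $(y^*,z^*)$.

Since $s^*_V>0$, complementary slackness gives
$$w_V=z^*_V=\sum_{r\in K_C}\lambda_rz^r_V .$$
Thus $K_C\neq\emptyset$. If $w\notin H$, we get $|K_C|\ge|V|\ge\tau(C)$. □

In particular, the bound $\tau(C)$ holds with probability one if $w$ is drawn from a distribution with a density, however concentrated around $\mathbf 1$.

### 3.2 Clusters of RIISs

The proof above does not apply to RIISs, because $\sigma(z^r)$ may strictly contain an RIIS and may meet several clusters. Example 1 shows that generic weights are not enough either. We proceed in the opposite direction: we first construct the vector of violations that we want, and then derive weights from it.

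**Lemma 1** *Let $\bar x\in X$, $\bar s>0$ and $\bar z\ge0$, $\bar z\neq0$, satisfy $g(\bar x)\le\bar s$ and $\beta(\bar z)\ge\bar z^T\bar s$. Then*
$$W=\Big\{w>\bar z:\ (w-\bar z)^T\bar s<\min_{l\in\sigma(\bar z)}\bar z_l\bar s_l\Big\}$$
*is a nonempty open set of positive weights. For $w\in W$, every maximizer $z^*$ of $\beta$ over $0\le z\le w$ satisfies $\sigma(z^*)\supseteq\sigma(\bar z)$.*

*Proof* The set $W$ is open and contains $\bar z+\eta\mathbf 1$ for small $\eta>0$. Let $w\in W$. Since $\bar z\le w$, definition (2) gives
$$\bar z^T\bar s\le\beta(\bar z)\le\beta(z^*)\le(z^*)^Tg(\bar x)\le(z^*)^T\bar s .$$
If $z^*_l=0$ for some $l\in\sigma(\bar z)$, then
$$(z^*)^T\bar s\le w^T\bar s-w_l\bar s_l<\bar z^T\bar s+(\bar z_l-w_l)\bar s_l<\bar z^T\bar s,$$
a contradiction. □

The next lemma is the central step. We distribute the rays among the elements of a cover, and let each element take the smallest violation that satisfies its own rays. The resulting equations form a generalized complementarity problem in the sense of Cottle and Dantzig (1970), which we solve by the usual best-response fixed point argument.

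**Lemma 2** *Let $T$ be a minimal cover. There exist $\bar x,\bar s,\bar z$ that satisfy the assumptions of Lemma 1, and RIISs $J_j\subseteq\sigma(\bar z)$, $j\in T$, such that $\max(J_j\cap T)=j$ for all $j\in T$.*

*Proof* For each $r\in R^+$, choose an RIIS $J(r)\subseteq\sigma(z^r)$. Since $T$ meets every RIIS, the sets
$$R_j=\{r\in R^+:\max(J(r)\cap T)=j\},\qquad j\in T,$$
partition $R^+$. We have $z^r_j>0$ for all $r\in R_j$. By Properties 1 and 2, for each $j\in T$ there is $r_j\in R^+$ such that $\sigma(z^{r_j})$ is a private RIIS of $j$. Then $J(r_j)=\sigma(z^{r_j})$, so $r_j\in R_j$.

Choose $\varepsilon>0$ such that $\varepsilon\mathbf 1^Tz^r<\delta_r$ for all $r\in R^+$, and set
$$\delta'_r=\delta_r-\varepsilon\sum_{l\notin T}z^r_l>0 .$$
For $t\in\mathbb R_+^T$ and $j\in T$, define
$$\phi_j(t)=\max_{r\in R_j}\ \frac{1}{z^r_j}\Big(\delta'_r-\sum_{l\in T\setminus\{j\}}z^r_l\,t_l\Big).$$
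This function is continuous. The sum vanishes for $r=r_j$ and is nonnegative for every $r$, so
$$0<\frac{\delta'_{r_j}}{z^{r_j}_j}\le\phi_j(t)\le M_j:=\max_{r\in R_j}\frac{\delta'_r}{z^r_j}.$$
Hence $\phi$ maps the box $\prod_{j\in T}[0,M_j]$ into itself. By Brouwer's theorem it has a fixed point $\bar t$, and $\bar t>0$.

Define $\bar s>0$ by $\bar s_T=\bar t$ and $\bar s_l=\varepsilon$ for $l\notin T$. The equation $\bar t_j=\phi_j(\bar t)$ means that
$$(z^r)^T\bar s\ge\delta_r\quad\text{for all }r\in R_j,\text{ with equality for some }r=\rho(j)\in R_j.\tag{3}$$
The sets $R_j$ exhaust $R^+$, and the inequality is trivial for $r\notin R^+$. By item 1 of Property 2, there is $\bar x\in X$ with $g(\bar x)\le\bar s$.

Finally, let $(\bar y,\bar z)=\sum_{j\in T}(y^{\rho(j)},z^{\rho(j)})$. The equalities in (3) give
$$\beta(\bar z)\ge\delta(\bar y,\bar z)=\bar z^T\bar s .$$
The RIIS $J_j=J(\rho(j))$ is contained in $\sigma(\bar z)$, and $\max(J_j\cap T)=j$ because $\rho(j)\in R_j$. □

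We can now state the main result.

**Theorem 3** *Let $\mathcal S$ be infeasible and $\mathcal A$ feasible. There is a nonempty open set $W$ of positive weights, depending on $\mathcal S$, with the following property. For every $w\in W$, every optimal solution $(y^*,z^*)$ of $\mathrm{LD}_w$ and every cluster $C$ of RIISs, the support of $z^*$ contains at least $\tau^+(C)$ RIISs of $C$.*

*Proof* For each cluster $C$, choose a minimal cover $T_C$ of $C$ of size $\tau^+(C)$. By Property 1, $T=\bigcup_CT_C$ is a minimal cover. Apply Lemma 2 to $T$, and let $W$ be given by Lemma 1.

For $w\in W$, the support of every optimal $z^*$ contains all the RIISs $J_j$, $j\in T$. They are pairwise distinct since $\max(J_j\cap T)=j$. If $j\in T_C$, then $J_j$ meets $T_C$, so it belongs to $C$. □

*Remark 1* For rational data, $W$ contains a rational vector of polynomial encoding length. Indeed, by Cramer's rule the generators can be chosen so that $(y^r,z^r,\delta_r)$ is integral and of polynomial length. We may then take $\varepsilon=1/(1+\max_{r\in R^+}\mathbf 1^Tz^r)$.

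With $\rho$ fixed, replace $\bar s$ by a vertex of the nonempty polyhedron defined by (3), $s\ge0$ and $s_l=\varepsilon$ for $l\notin T$. This vertex solves a nonsingular $m\times m$ system of polynomial length. It is positive because of the inequalities indexed by the $r_j$. It remains to take $w=\bar z+\eta\mathbf 1$ with $\eta=\min_{l\in\sigma(\bar z)}\bar z_l\bar s_l/(2\cdot\mathbf 1^T\bar s)$.

The following example shows that the bounds of Theorems 2 and 3 are attained even though the cluster has further members. It also shows that unit weights may give no more than the single IIS of Theorem 1.

*Example 2* Let $k\ge2$ and let $\mathcal A$ be empty, so that IISs and RIISs coincide. The unknowns are $x_1,\dots,x_{k-1}$, and $x_k$ abbreviates $-1-x_1-\dots-x_{k-1}$. Let $\mathcal B$ consist of $x_j\ge1$ and $x_j\le0$ for $j=1,\dots,k$. The sets
$$P_0=\{x_1\ge1,\dots,x_k\ge1\},\qquad P_j=\{x_j\ge1,\ x_j\le0\}\quad(j=1,\dots,k)$$
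are infeasible. A subsystem that contains none of them leaves some $x_i$ without a lower bound. It is satisfied by giving suitable values in $\{0,1\}$ to the other $x_j$. So $P_0,\dots,P_k$ are the IISs, and they form one cluster $C$. A minimal cover has exactly one element in each pair $P_j$, whence $\tau(C)=\tau^+(C)=k$.

Whatever the weights, an optimal $x^*$ has some $x^*_j<0$. The multiplier of $x_j\le0$ is then zero, so the support contains at most $k$ of the $k+1$ IISs.

With unit weights, the total violation is at least $\sum_j(1-x_j)=k+1$. Equality holds at $x_j=-1/k$, where all the upper bounds are slack. Every optimal dual solution then contains only $P_0$. □

## 4 An exchange algorithm

### 4.1 Choosing the artificial variables

We now return to unit weights, and give an artificial variable only to the inequalities of a minimal cover $T$:
$$\mathrm{LP}_T:\ \min\{\mathbf 1^Ts: Ax\le a,\ Bx-s\le b,\ s\ge0,\ s_l=0\ \ \forall l\notin T\},$$
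$$\mathrm{LD}_T:\ \max\{\delta(y,z):(y,z)\in Q,\ z_T\le\mathbf 1\}.$$
This is the Phase I that one builds from a starting point satisfying a maximal feasible set. Both programs have optimal solutions, and their common value is
$$v(T)=\max\{\beta(z):z\ge0,\ z_T\le\mathbf 1\}.\tag{4}$$
Since $[m]\setminus T$ is a maximal feasible set, $s_T>0$ at every feasible point of $\mathrm{LP}_T$. Hence every optimal dual solution has $z^*_T=\mathbf 1$.

**Definition 3** Let $z^*$ be a maximizer in (4) and let $N=\sigma(z^*)\setminus T$. We say that $z^*$ *explains* $T$ if $N\cup\{j\}$ is infeasible for every $j\in T$.

The set $N$ is feasible because it avoids the cover $T$. So if $z^*$ explains $T$, each $N\cup\{j\}$ contains a private RIIS of $j$. By Property 1, $\sigma(z^*)$ then contains at least $\tau(C)$ RIISs from each cluster $C$.

**Lemma 3** *Let $T$ be a minimal cover, let $z^*$ be a maximizer in (4), and let $N=\sigma(z^*)\setminus T$. If $j\in T$ and $T'$ is a minimal cover disjoint from $N\cup\{j\}$, then $v(T')>v(T)$.*

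*Proof* Let $J$ be a private RIIS of $j$. By (P2), there is $z'\ge0$ with $\sigma(z')\subseteq J$ and $\beta(z')>0$. After rescaling, we may assume $z'\le\mathbf 1$.

Let $l\in T'$. If $l\in T$, then $l\ne j$, so $l\notin J$ and $z^*_l+z'_l=z^*_l\le1$. If $l\notin T$, then $z^*_l=0$ because $l\notin N$, and $z^*_l+z'_l=z'_l\le1$. Thus $z^*+z'$ is feasible in (4) for $T'$, and (P1) gives
$$v(T')\ge\beta(z^*)+\beta(z')>v(T).\qquad\square$$

Such a cover $T'$ exists whenever $N\cup\{j\}$ is feasible. This leads to the following procedure.

> **Input:** a system $\mathcal S=\mathcal A\cup\mathcal B$ and a minimal cover $T$.
>
> 1. Compute an extreme optimal solution $(y^*,z^*)$ of $\mathrm{LD}_T$, and set $N\leftarrow\sigma(z^*)\setminus T$.
> 2. If $N\cup\{j\}$ is infeasible for all $j\in T$, return $T$ and $(y^*,z^*)$.
> 3. Otherwise, pick $j\in T$ such that $N\cup\{j\}$ is feasible, and extend this set greedily to a maximal feasible set $F$.
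> 4. Set $T\leftarrow[m]\setminus F$ and go to Step 1.
>
> **Algorithm 1:** Exchange of artificial variables

**Theorem 4** *Algorithm 1 terminates from any minimal cover and solves $O(m)$ linear programs per iteration. Its output satisfies the following.*

1. *The vector $z^*$ explains $T$. In particular, $\sigma(z^*)$ contains at least $\tau(C)$ RIISs from each cluster $C$ of RIISs.*
2. *$|\sigma(y^*)|+|\sigma(z^*)\setminus T|\le n$.*

*Moreover, if a minimal cover $T$ maximizes $v$, then every optimal solution of $\mathrm{LD}_T$ explains $T$.*

*Proof* By Lemma 3, $v(T)$ increases strictly at each exchange, so no cover is visited twice. Steps 2 and 3 need at most $m$ feasibility tests each. Item 1 is the stopping condition, and the last assertion follows directly from Lemma 3.

For item 2, the variables indexed by $\sigma(y^*)$ and $N$ are positive and have no upper bound. A linear dependence between the corresponding rows of $A$ and $B$ would allow us to move $(y^*,z^*)$ in two opposite feasible directions. This contradicts extremality, so these rows of $\mathbb R^n$ are linearly independent. □

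*Remark 2* The existence of a set $N$ of at most $n$ inequalities with a unique maximal feasible extension follows from the collapsibility theorem of Wegner (1975). His proof also rests on an extremal choice of a feasible subfamily. The new point in Theorem 4 is that $N\cup T$ is the support of an optimal Phase I dual solution, for an objective function that itself changes with $T$.

*Remark 3* The output of Algorithm 1 is optimal for $\mathrm{LD}_w$ whenever $w>0$, $w\ge z^*$ and $w_T=\mathbf 1$. The algorithm thus also provides a scaling together with one good dual solution.

Each minimal cover is the set of inequalities violated at some point, and $m$ affine functions on $\mathbb R^n$ have $O(m^n)$ sign patterns. For rational data and fixed $n$, the algorithm therefore runs in polynomial time.

*Example 3* In Example 1, start from the cover formed by the first inequality and the inequalities $x_j\ge2$. Then $x^*=0$, $v(T)=2k+1$ and $N=\emptyset$, so the algorithm makes an exchange. It stops at the cover formed by the first inequality and the inequalities $x_j\le1$. There, $x^*=(2,\dots,2)$, $v(T)=5k+1$, and each inequality $x_j\ge2$ has multiplier 3. All $k+1$ clusters are now present in the support. □

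### 4.2 Extension to convex inequalities

In this subsection, $X$ is a nonempty compact convex set, and $g_1,\dots,g_m$ are continuous convex functions on $X$ such that $[m]$ is infeasible. Feasible sets, RIISs, clusters, covers and $\beta$ are defined as before. The Phase I problem is
$$\min_{x\in X}\ \sum_{j=1}^m w_j\max\{g_j(x),0\},$$
and its Lagrangian dual is the maximization of $\beta$ over $0\le z\le w$.

Taking largest eigenvalues for the $g_j$ gives block semidefinite systems restricted to $X$. For such block systems, Kellner et al. (2019) show that an extreme certificate need not be supported by an irreducible subsystem. Property 2 is therefore unavailable, but Lemmas 1 and 3 can still be used.

**Theorem 5** *In this setting, there is a nonempty open set of positive weights for which the support of every optimal solution of the Lagrangian dual contains at least $\tau(C)$ RIISs from each cluster $C$.*

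*Proof* By compactness, there is $\varepsilon>0$ such that $\min_{x\in X}\max_{j\in J}g_j(x)>\varepsilon$ for every infeasible $J$. Let $g^\varepsilon=g-\varepsilon\mathbf 1$, with associated function $\beta^\varepsilon(z)=\beta(z)-\varepsilon\mathbf 1^Tz$. The systems defined by $g$ and $g^\varepsilon$ have the same feasible sets, and each feasible set is strictly feasible for $g^\varepsilon$.

The function $\beta^\varepsilon$ satisfies (P1) by its definition. It satisfies (P2) by the minimax theorem, applied to $X$ and the unit simplex on $J$.

For a minimal cover $T$, let
$$v^\varepsilon(T)=\min\{\mathbf 1^Ts:x\in X,\ g^\varepsilon(x)\le s,\ s\ge0,\ s_l=0\ \ \forall l\notin T\}.$$
The minimum is attained by compactness. Slater's condition holds, so strong duality holds with dual attainment (Rockafellar 1970, Theorem 28.2). This is (4) for $v^\varepsilon$ and $\beta^\varepsilon$. The proof of Lemma 3 uses only (P1), (P2) and (4), so the lemma applies to $g^\varepsilon$.

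Choose $T$ maximizing $v^\varepsilon$, and let $(\bar x,s)$ and $\bar z$ be optimal primal and dual solutions. By Lemma 3, $\bar z$ explains $T$. Furthermore,
$$\mathbf 1^Ts=\beta^\varepsilon(\bar z)\le\bar z^Tg^\varepsilon(\bar x)\le\bar z^Ts\le\mathbf 1^Ts,$$
so equality holds throughout. As $s_T>0$, we get $\bar z_T=\mathbf 1$. Hence $\sigma(\bar z)$ contains a private RIIS of each $j\in T$, and thus at least $\tau(C)$ RIISs from each cluster $C$.

With $\bar s=s+\varepsilon\mathbf 1>0$, we have $g(\bar x)\le\bar s$ and $\beta(\bar z)=\bar z^T\bar s$. Lemma 1, whose proof uses only (2), gives the weights. □

## 5 Complexity of the search for an explained cover

We return to linear systems, now with rational data. Algorithm 1 is a local search, and one may ask whether another method reaches the same goal in polynomial time. We show that this would give a polynomial algorithm for every problem in the class PLS of Johnson et al. (1988).

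We start from the following problem. Given Boolean circuits that compute $f:\{0,1\}^k\to\mathbb N$ and $\nu:\{0,1\}^k\to\{0,1\}^k$, find $u$ such that
$$f(\nu(u))\le f(u).\tag{5}$$
It is PLS-hard by the definition of the class, with $f$ encoding the objective and $\nu$ the improvement step. The reduction borrows two standard devices: the simulation of circuits by linear inequalities (Dobkin et al. 1979), and the use of two copies of a circuit that pass solutions to each other (see Schäffer and Yannakakis 1991).

**Theorem 6** *Finding a minimal cover $T$ and an optimal solution of $\mathrm{LD}_T$ that explains $T$ is PLS-complete. The problem remains PLS-hard if we only require $\sigma(z^*)$ to contain one RIIS from each cluster, even for systems whose RIISs are pairwise disjoint and have at most two elements.*

*Proof* Minimal covers can be constructed and recognized in polynomial time, and $v(T)$ is a rational number of polynomial length that can be computed in polynomial time. With a deterministic polynomial solver in Step 1, an iteration of Algorithm 1 either stops or returns a better cover. The problem is thus in PLS. It remains to prove the second assertion.

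*Construction.* Take one circuit of NOT and AND gates that computes both $f$ and $\nu$. Let $L$ bound both its number of nodes and the number of bits of $f$, and set $\eta=2^{-2L-4}$. For $\alpha\in\{1,2\}$, write $\bar\alpha=3-\alpha$.

For each $\alpha$, introduce a vector $p^\alpha\in\mathbb R^k$ and a variable $\xi^\alpha_e\in[0,1]$ for each node $e$. Besides these bounds, $\mathcal A$ contains:

- $|\xi^\alpha_i-p^\alpha_i|\le\eta$ for each input node $i$;
- $\xi^\alpha_e=1-\xi^\alpha_c$ if $e$ is the negation of $c$;
- $\xi^\alpha_e\le\xi^\alpha_c$, $\xi^\alpha_e\le\xi^\alpha_d$ and $\xi^\alpha_e\ge\xi^\alpha_c+\xi^\alpha_d-1$ if $e$ is the conjunction of $c$ and $d$.

Let $F^\alpha$ be the sum of the variables of copy $\alpha$ that represent the bits of $f$, each multiplied by its power of two. Let $\nu^\alpha_i$ be the variable of copy $\alpha$ that represents the $i$th bit of $\nu$. With a further variable $\theta$, we add to $\mathcal A$ the constraints
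$$\theta\ge G^\alpha:=10k\,(2F^\alpha+\alpha)+\sum_{i=1}^k\big|2p^{\bar\alpha}_i+4\nu^\alpha_i-3\big|,\qquad\alpha=1,2,$$
where the absolute values are linearized with auxiliary variables. The system $\mathcal B$ consists of $\theta\le-1$ and of the $2k$ pairs $\{p^\alpha_i\le0,\ p^\alpha_i\ge1\}$.

The inequality $\theta\le-1$ is an RIIS, and so is each pair. A set that contains none of them is satisfied by Boolean vectors $p^1,p^2$, the exact gate values and a large $\theta$. There is thus no other RIIS. A minimal cover $T$ corresponds to two vectors $u^1,u^2\in\{0,1\}^k$: the inequality left outside $T$ is $p^\alpha_i\ge1$ if $u^\alpha_i=1$, and $p^\alpha_i\le0$ if $u^\alpha_i=0$.

*The program $\mathrm{LP}_T$.* At any feasible point, each input variable $\xi^\alpha_i$ is within $\eta$ of $u^\alpha_i$. A gate at most doubles the distance to the exact value, so every node variable is within $2^L\eta$ of it. Consequently,
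$$|F^\alpha-f(u^\alpha)|\le\tfrac1{16},\qquad|\nu^\alpha_i-\nu_i(u^\alpha)|\le\tfrac1{16}.$$

The integers $2f(u^1)+1$ and $2f(u^2)+2$ are distinct. From now on, let $\alpha$ index the larger one, so that $f(u^\alpha)\ge f(u^{\bar\alpha})$. Each absolute value in $G^1$ and $G^2$ is at most 4. Hence, at every feasible point,
$$G^\alpha-G^{\bar\alpha}\ge10k\cdot\tfrac34-4k>0 .$$
After minimizing over $\theta$, the auxiliary variables and $s$, the objective of $\mathrm{LP}_T$ is therefore
$$G^\alpha+\|p^1-u^1\|_1+\|p^2-u^2\|_1+2k+1.\tag{6}$$

*Recovery of a solution.* Suppose that the support of an optimal $z^*$ contains an RIIS from each cluster. Then every inequality of $\mathcal B$ has a positive multiplier. By complementary slackness, an optimal primal solution has $p^1=u^1$ and $p^2=u^2$.

Assume that $u^{\bar\alpha}_i\ne\nu_i(u^\alpha)$ for some $i$. Replace $\xi^{\bar\alpha}$ by the exact values of the circuit on $u^{\bar\alpha}$. Move $p^{\bar\alpha}_i$ to $1+\eta$ if $u^{\bar\alpha}_i=1$, and to $-\eta$ otherwise. After adjusting $\theta$, the auxiliary variables and $s$, the point remains feasible. In $G^\alpha$, only the term $|2p^{\bar\alpha}_i+4\nu^\alpha_i-3|$ changes.

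- If $u^{\bar\alpha}_i=1$, then $\nu^\alpha_i\le1/16$. The expression inside the absolute value stays negative and increases by $2\eta$.
- If $u^{\bar\alpha}_i=0$, then $\nu^\alpha_i\ge15/16$. This expression stays positive and decreases by $2\eta$.

In both cases $G^\alpha$ decreases by $2\eta$, while the norms in (6) increase by $\eta$. This contradicts optimality. Hence $u^{\bar\alpha}=\nu(u^\alpha)$, and $f(\nu(u^\alpha))\le f(u^\alpha)$. So $u^\alpha$ solves (5). □

## 6 Conclusion

The theorem of Omer and Poss extends to the RIISs of every infeasible linear system with feasible hard constraints, provided that the rows are suitably scaled. The guarantee then grows from one member per cluster to the size of a largest minimal cover, and this bound cannot be increased in general. For IISs, an arbitrarily small random change of scale already gives the size of a minimum cover.

Two questions remain open. Theorem 6 concerns unit weights on a minimal cover, so it does not determine the complexity of finding scalings as in Theorem 3. We also do not know whether $\tau(C)$ can be replaced by $\tau^+(C)$ for the convex systems of Theorem 5.
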